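\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\G}{\mathcal{G}}
\renewcommand{\H}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\fix}{fix}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}

\title{Convergence of PDMM with Cone Constraints\\ when no Lagrange Multiplier Exists}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we study the generalised primal-dual method of multipliers (GPDMM) of Heusdens and Zhang, an unaveraged Peaceman-Rachford method for convex optimisation over a graph with cone constraints. Its convergence theorem assumes that the subdifferential of the cost is uniformly monotone and that the iteration has a fixed point. The second assumption asks for a Lagrange multiplier and fails already for $2\times2$ semidefinite constraints. We remove it, in arbitrary Hilbert spaces and for every step size. With synchronous updates, the primal iterates converge in norm whenever the problem is feasible. If it is infeasible, they converge to the cheapest point of least constraint violation, and their cost tends to infinity when there is no such point. With stochastic updates, feasibility implies almost sure and mean-square convergence for strongly convex costs. Under uniform monotonicity alone we obtain mean-square convergence when every link is subject to independent losses. The proofs replace the missing fixed point by reference points that move with the unbounded auxiliary variables.
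\end{abstract}

\section{Introduction}

Many tasks in estimation, learning and control require the nodes of a network to minimise a sum of private costs while talking only to their neighbours. The primal-dual method of multipliers (PDMM) \cite{zha:18} does this with local computations and one-way messages. It amounts to Peaceman-Rachford splitting, without averaging, of a lifted dual problem \cite{she:19}. Stochastic updates, which model asynchronous operation and lost messages, were analysed in \cite{jor:23}, and linear inequalities were added in \cite{heu:23}. Heusdens and Zhang \cite{heu:24} then treated general cone constraints, which brings semidefinite constraints within reach. Their algorithm is called GPDMM.

The convergence theorem for GPDMM \cite[Propositions 1 and 2]{heu:24} reads as follows. If the subdifferential $\partial f$ of the cost is uniformly monotone and the GPDMM operator $T$ has a fixed point, then the primal iterates converge to the solution, almost surely in the stochastic case. A fixed point encodes a Lagrange multiplier. With nonpolyhedral constraints a feasible problem need not have one. The usual safeguard, Slater's condition, concerns all constraints jointly, so no single node can verify it. Without a fixed point the synchronous auxiliary variables are unbounded, and an argument based on the distance to a fixed point is not available.

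The standard results on randomised averaged iterations and asynchronous ADMM also rest on a fixed point \cite{iut:13,com:15,bas:21}. In its absence the drift $z^{(k)}/k$ of the auxiliary variables is understood, for deterministic \cite{paz:71} and for random coordinate updates \cite{pae:23}, but the drift does not determine the primal limit. For the averaged methods (Douglas-Rachford and ADMM) in finite dimensions, strong duality gives convergence of the objective values in an averaged sense \cite{ryu:19}. The closest result we know for the unaveraged method is due to Burachik et al.\ \cite[Theorem 5.3]{bur:22}. They prove primal convergence for a sum of two functions, one uniformly convex, and allow infeasibility, but they assume that a shifted optimality inclusion has a solution. This is again a multiplier assumption, as is the constraint qualification in \cite{ara:18}. Dykstra's algorithm \cite{boy:86,bau:08} and its distributed version \cite{pan:19} do converge without multipliers. They improve a dual objective at every step, which GPDMM in general does not.

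\subsection{Main contribution}
We analyse the algorithm of \cite{heu:24}, unchanged, without assuming $\fix T\neq\emptyset$. For synchronous updates we keep only uniform monotonicity and describe the primal iterates for all data, feasible or not (Proposition~\ref{prop:sync}). This contains \cite[Proposition 1]{heu:24}, and its proof also removes the multiplier assumption from the result of \cite{bur:22} (Corollary~\ref{cor:two}). For stochastic updates and strongly convex costs, feasibility suffices for almost sure convergence under every update law allowed in \cite{heu:24} (Proposition~\ref{prop:as}). Under uniform monotonicity alone we prove mean-square statements (Proposition~\ref{prop:ms}). We do not know whether almost sure convergence holds in this last case when no multiplier exists.

Three tools are borrowed: the suffix averaging argument of Shamir and Zhang \cite{sha:13}, which we apply to windows of growing length, the weighted norm of \cite{iut:13}, and the Douglas-Rachford envelope of \cite{pat:14}. The main new step is the construction of a deterministic path, in general unbounded, that the random iterates follow with square summable primal error.

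\subsection{Organisation of the paper}
Section~\ref{sec:pre} collects facts from convex analysis and Section~\ref{sec:prob} states the problem. Section~\ref{sec:op} recalls GPDMM and derives inequalities that involve no fixed point. Synchronous and stochastic updates are treated in Sections~\ref{sec:sync} and~\ref{sec:stoch}. Section~\ref{sec:app} gives two applications, and Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

\subsection{Notation and functional properties}
All spaces are real Hilbert spaces. We write $\Gamma_0(\H)$ for the closed, proper, convex functions on $\H$, $f^*$ for the conjugate of $f$, and $\iota_S$ and $P_S$ for the indicator function of, and the projection onto, a closed convex set $S$. The polar of a cone $K$ is $K^\circ$. The letter $\gamma$ denotes a positive constant that may change from line to line. It may depend on the data, the initial point and the update law, but not on iteration indices or window lengths.

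We use two standard theorems. First, a maximally monotone operator whose inverse is bounded on bounded sets is surjective \cite[Chapter 21]{bau:17}. Second, if $\varphi,\psi$ are closed, proper and convex, $\psi$ is finite everywhere and $L$ is bounded and linear, then \cite[Theorem 15.23]{bau:17}
\begin{equation}
\inf_\eta\big(\varphi(\eta)+\psi(L\eta)\big)=-\min_x\big(\varphi^*(-L^*x)+\psi^*(x)\big).\label{eq:fr}
\end{equation}

\subsection{Uniformly monotone subdifferentials}
For $f\in\Gamma_0(\H)$, the operator $\partial f$ is uniformly monotone with modulus $\phi$ if $\phi$ is nondecreasing, vanishes only at $0$, and $\ip{s'-s}{x'-x}\geq\phi(\|x'-x\|)$ whenever $s\in\partial f(x)$ and $s'\in\partial f(x')$. It is $m$-strongly monotone if $\phi(t)=mt^2$ with $m>0$, which is equivalent to $m$-strong convexity of $f$. The following facts are essentially known; the subdivision argument is the one used for contractions at large distances in \cite{liu:23}.

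\begin{lemma}\label{lem:unif}
Let $\partial f$ be uniformly monotone. Then $f^*$ is finite and differentiable, and for each $\epsilon>0$ there is $L_\epsilon>0$ such that, for all $s,s',x\in\H$,
\begin{align}
\|\nabla f^*(s')-\nabla f^*(s)\|&\leq\epsilon+L_\epsilon\|s'-s\|,\label{eq:lip}\\
\|x-\nabla f^*(s)\|&\leq\epsilon+\sqrt{2L_\epsilon\big(f(x)+f^*(s)-\ip sx\big)}.\label{eq:fy}
\end{align}
In the $m$-strongly monotone case one may take $\epsilon=0$ and $L_0=1/m$.
\end{lemma}
\begin{proof}
Let $\Delta x,\Delta s$ be the differences between two points of the graph of $\partial f$, and let $\tau=\|\Delta x+\Delta s\|$. Then $\tau^2\geq\|\Delta x\|^2+2\phi(\|\Delta x\|)$. If $\tau\in[\epsilon,2\epsilon]$, then either $\|\Delta x\|\leq\tau/2$ or $\|\Delta x\|^2\leq\tau^2-2\phi(\epsilon/2)$. Hence $\|\Delta x\|\leq\theta\tau$ for some $\theta=\theta(\epsilon)<1$. This is a bound on the increments of the everywhere defined map $\prox_f:x+s\mapsto x$, so by subdividing a segment it extends to all $\tau\geq\epsilon$. Therefore $\|\Delta x\|\leq\max\{\epsilon,\frac{\theta}{1-\theta}\|\Delta s\|\}$. In particular $\partial f$ is surjective, its inverse is single valued and continuous, and \eqref{eq:lip} holds. Under strong monotonicity, \eqref{eq:lip} with $\epsilon=0$ follows from the Cauchy-Schwarz inequality.

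Integrating \eqref{eq:lip} and using $f(x)\geq\ip{s+\eta}{x}-f^*(s+\eta)$ gives
\[
f(x)+f^*(s)-\ip sx\geq\ip{\eta}{x-\nabla f^*(s)}-\epsilon\|\eta\|-\tfrac12L_\epsilon\|\eta\|^2 .
\]
Maximising over $\eta$ yields \eqref{eq:fy}.
\end{proof}
By \eqref{eq:fy} with $s=0$, the sublevel sets of $f$ are bounded, hence weakly compact.

\section{Problem Setting}\label{sec:prob}

Let $(\V,\E)$ be a finite undirected graph, and let $\bar\E$ contain both orientations of each edge. As in \cite{heu:24}, the problem is
\begin{equation}
\begin{array}{ll}\text{minimise}&f(x)=\sum_{i\in\V}f_i(x_i)\\[1mm]
\text{subject to}&(\forall\{i,j\}\in\E)\;\;A_{ij}x_i+A_{ji}x_j-b_{ij}\in K_{ij}.\end{array}\label{eq:primal}
\end{equation}
Here $f_i\in\Gamma_0(\H_i)$ includes the indicator function of any local constraints, $A_{ij}:\H_i\to\G_{ij}$ is bounded and linear, and $K_{ij}\subseteq\G_{ij}$ is a nonempty closed convex cone. A cone constraint on a single node is represented by an edge to a dummy node whose space is $\{0\}$. We abbreviate the constraints as $Ax-b\in K$ with $x\in\H=\bigoplus_i\H_i$. \emph{Throughout the paper, $\partial f$ is uniformly monotone with modulus $\phi$.}

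\begin{definition}
Let $\nu(x)=\dist(Ax-b,K)$ and $\nu^*=\inf_{x\in\dom f}\nu(x)$. We say that the least violation is attained if $\nu(x)=\nu^*$ for some $x\in\dom f$. A minimiser of $f$ among such points is a generalised solution. The problem is feasible if $\nu(x)=0$ for some $x\in\dom f$.
\end{definition}
For a feasible problem, generalised solutions are ordinary solutions.

\section{Operator splitting of the lifted dual function}\label{sec:op}

Let $\bar\G=\bigoplus_{(i,j)\in\bar\E}\G_{ij}$, with blocks $z_{i|j}$, and fix a step size $c>0$. Put
\[
Cx=(A_{ij}x_i)_{(i,j)\in\bar\E},\qquad d=(\tfrac12b_{ij})_{(i,j)\in\bar\E},\qquad Bx=c(Cx-d),
\]
and $M=\{\mu\in\bar\G\,|\,\mu_{i|j}=\mu_{j|i}\in K_{ij}^\circ\}$. By \cite[Lemma 1]{heu:24}, $(P_My)_{i|j}=\frac12P_{K^\circ_{ij}}(y_{i|j}+y_{j|i})$. Moreau's decomposition then gives
\begin{equation}
\dist(Bx,M^\circ)=\|P_MBx\|=c\,\nu(x)/\sqrt2.\label{eq:viol}
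\end{equation}
Let $g=\iota_{M^\circ}$, so that $g^*=\iota_M$ and $\prox_{g^*}=P_M$. To each $z\in\bar\G$ we associate
\begin{equation}
\begin{aligned}
x&=\arg\min_{x'}\big(f(x')+\ip z{Cx'}+\tfrac c2\|Cx'-d\|^2\big),\qquad\lambda=z+Bx,\\
y&=z+2Bx,\qquad\mu=\prox_{g^*}y,\qquad\kappa=y-\mu,\qquad Tz=2\mu-y,
\end{aligned}\label{eq:alg}
\end{equation}
and we write $x(z),\lambda(z),\dots$ when the argument matters. The minimiser exists and is unique by Lemma~\ref{lem:unif}. Synchronous GPDMM is the iteration $z^{(k+1)}=Tz^{(k)}$, $x^{(k)}=x(z^{(k)})$. The optimality conditions and the residual $r$ are
\begin{equation}
x=\nabla f^*(-C^*\lambda),\qquad\kappa\in\partial g^*(\mu),\qquad r:=\tfrac12(z-Tz)=\lambda-\mu=\kappa-Bx.\label{eq:opt}
\end{equation}
Thus $-r$ belongs to the convex set $\cR=B(\dom f)-\dom g$. The lemmas below hold for every $g\in\Gamma_0(\bar\G)$ and every bounded linear $C$.

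For two points $z,z'$, let $\Delta$ denote the value at $z'$ minus the value at $z$.

\begin{lemma}\label{lem:two}
Let $D(z,z')=-\ip{\Delta(Bx)}{\Delta\lambda}+\ip{\Delta\kappa}{\Delta\mu}$. Then $D(z,z')\geq c\,\phi(\|\Delta x\|)$ and
\[
\ip{\Delta r}{\Delta z}=\|\Delta r\|^2+D(z,z'),\qquad\|\Delta(Tz)\|^2=\|\Delta z\|^2-4D(z,z').
\]
\end{lemma}
\begin{proof}
The lower bound follows from \eqref{eq:opt} and the monotonicity properties of $\partial f$ and $\partial g^*$. Since $z-r=\mu-Bx=\lambda-\kappa$,
\[
\ip{\Delta r}{\Delta z-\Delta r}=\ip{\Delta\kappa}{\Delta\mu-\Delta(Bx)}-\ip{\Delta(Bx)}{\Delta\lambda-\Delta\kappa}=D(z,z').
\]
The last identity follows by expanding $\|\Delta z-2\Delta r\|^2$.
\end{proof}

In place of a fixed point we use an \emph{anchor} $(\hat x,\hat\kappa)\in\dom f\times\dom g$. Put $\delta=B\hat x-\hat\kappa$ and
\[
\Phi(\eta)=c\big(f(\hat x)+f^*(-C^*\eta)+\ip\eta{C\hat x}\big),\qquad\Psi(\eta)=g(\hat\kappa)+g^*(\eta)-\ip\eta{\hat\kappa}.
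\]
These functions are convex, and nonnegative by the Fenchel-Young inequality. For each $z$ define
\[
h(z)=\Phi(\lambda)+\Psi(\mu),\qquad u=B\hat x-Bx=\nabla\Phi(\lambda),\qquad v=\kappa-\hat\kappa\in\partial\Psi(\mu).
\]

\begin{lemma}\label{lem:anchor}
For every anchor and all $z,\eta\in\bar\G$,
\[
\|Tz+B\hat x-\eta-2\delta\|^2\leq\|z+B\hat x-\eta\|^2-4h(z)+4\Phi(\eta)+4\Psi(\eta+\delta).
\]
\end{lemma}
\begin{proof}
From \eqref{eq:alg} we have $z+B\hat x=\lambda+u$, $\lambda-u+\delta=\mu+v$ and $Tz+B\hat x=\mu-v+\delta$. Applying $\|a-a'\|^2=\|a+a'\|^2-4\ip a{a'}$ twice, the left-hand side equals
\[
\|z+B\hat x-\eta\|^2-4\ip u{\lambda-\eta}-4\ip v{\mu-\eta-\delta}.
\]
The subgradient inequalities for $\Phi$ at $\lambda$ and for $\Psi$ at $\mu$ finish the proof.
\end{proof}

\begin{lemma}\label{lem:gap}
Suppose that $\cR$ has an element $\delta$ of least norm. Then $x\mapsto cf(x)+g(Bx-\delta)$ has a minimiser $x^*$, and the anchor $(x^*,Bx^*-\delta)$ has the following properties.
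\begin{enumerate}
\item[(i)] $\inf(\Phi+\Psi)=0$.
\item[(ii)] $\Phi(\eta+t\delta)$ and $\Psi(\eta+t\delta)$ are nonincreasing in $t\in\R$.
\item[(iii)] $\|x(z)-x^*\|\leq\epsilon+\sqrt{2L_\epsilon h(z)/c}$ and $\|u(z)\|^2\leq\gamma(1+h(z))$.
\item[(iv)] $\Phi(\eta')\leq\Phi(\eta)+\gamma\big(1+\Phi(\eta)+\|\eta'-\eta\|\big)\|\eta'-\eta\|$.
\end{enumerate}
\end{lemma}
\begin{proof}
Apply \eqref{eq:fr} with $\varphi=g^*+\ip\cdot{cd+\delta}$, $\psi=(cf)^*$ and $L=-cC^*$. This gives
\[
\inf_\eta\big(cf^*(-C^*\eta)+g^*(\eta)+\ip\eta{cd+\delta}\big)=-\min_x\big(cf(x)+g(Bx-\delta)\big).
\]
The minimum is finite because $\delta\in\cR$, and the identity is (i).

For $x\in\dom f$ and $\kappa\in\dom g$ we have $\ip\delta{Bx-\kappa-\delta}\geq0$. Taking $\kappa=\hat\kappa$, or $x=x^*$, gives $\ip\delta{Bx-Bx^*}\geq0\geq\ip\delta{\kappa-\hat\kappa}$. Now (ii) follows from
\[
\Phi(\eta)=\sup_{x\in\dom f}\big(cf(x^*)-cf(x)-\ip\eta{Bx-Bx^*}\big),\qquad
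\Psi(\eta)=\sup_{\kappa\in\dom g}\big(g(\hat\kappa)-g(\kappa)+\ip\eta{\kappa-\hat\kappa}\big).
\]
By \eqref{eq:fy}, $\|x^*-\nabla f^*(-C^*\eta)\|\leq\epsilon+\sqrt{2L_\epsilon\Phi(\eta)/c}$. This proves (iii) and $\|\nabla\Phi(\eta)\|\leq\gamma(1+\Phi(\eta))$. Finally, (iv) follows from $\Phi(\eta')\leq\Phi(\eta)+\ip{\nabla\Phi(\eta')}{\eta'-\eta}$ and \eqref{eq:lip} with $\epsilon=1$.
\end{proof}

For $g=\iota_{M^\circ}$, \eqref{eq:viol} shows that $\cR$ has an element of least norm exactly when the least violation is attained. This element $\delta$ is unique, so $x\in\dom f$ satisfies $\nu(x)=\nu^*$ if and only if $Bx-\delta\in M^\circ$. The minimisers in Lemma~\ref{lem:gap} are therefore the generalised solutions, and $\delta=0$ when the problem is feasible. The infimum in (i) need not be attained.

\section{Convergence of synchronous GPDMM}\label{sec:sync}

Lemmas~\ref{lem:anchor} and~\ref{lem:gap} show that $h$ is small on average along the whole trajectory. This does not exclude large values at rare times. The next lemma passes from the whole trajectory to its last few steps. The sequence $V_k$ will be zero in this section and will bound a variance in Section~\ref{sec:stoch}.

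\begin{lemma}\label{lem:win}
In the setting of Lemma~\ref{lem:gap}, let $\Phi_k=\Phi(\cdot+2k\delta)$ and $\Psi_k=\Psi(\cdot+(2k+1)\delta)$. Let $\zeta_k,\lambda_k,\mu_k\in\bar\G$ and $h_k,V_k\geq0$, with $(V_k)$ nondecreasing, satisfy for all $k\geq0$, $\ell\geq1$ and $\eta\in\bar\G$
\begin{gather}
\Phi_k(\lambda_k)+\Psi_k(\mu_k)\leq h_k,\qquad\|\zeta_k-\lambda_k\|^2\leq\gamma(1+h_k),\label{eq:wa}\\
\|\zeta_{k+\ell}-\zeta_k\|+\Big\|\sum_{i=k}^{k+\ell-1}(\lambda_i-\mu_i)\Big\|\leq\gamma\ell^{3/4},\label{eq:wb}\\
\sum_{i=k}^{k+\ell-1}h_i\leq\gamma\|\zeta_k-\eta\|^2+V_k+\ell\,(\Phi_k+\Psi_k)(\eta).\label{eq:wc}
\end{gather}
Then there are numbers $\epsilon_n\to0$ such that, for all integers $1\leq q\leq\sqrt n$,
\begin{equation}
1+\frac1{q^2}\sum_{i=n-q^2}^{n-1}h_i\leq(1+\epsilon_n)\exp\big(\gamma(q^{-1/4}+V_nq^{-2})\big).\label{eq:win}
\end{equation}
\end{lemma}
\begin{proof}
Denote the left-hand side by $s_q$ and let $Q=\lfloor\sqrt n\rfloor$. By \eqref{eq:wc} with $k=0$ and Lemma~\ref{lem:gap}(i),(ii), $n^{-1}\sum_{i<n}h_i\to0$. Hence $\epsilon_n:=s_Q-1\to0$.

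Let $q<Q$, $k=n-q^2$ and $\ell=2q+1$, and let a bar denote the average over $k-\ell\leq i<k$. Convexity, Lemma~\ref{lem:gap}(ii) and \eqref{eq:wa} give $\Phi_k(\bar\lambda)+\Psi_k(\bar\mu)\leq\bar h$. By \eqref{eq:wb}, $\|\bar\lambda-\bar\mu\|\leq\gamma\ell^{-1/4}$, so Lemma~\ref{lem:gap}(iv) gives
\[
(\Phi_k+\Psi_k)(\bar\mu)\leq\bar h+\gamma(1+\bar h)\ell^{-1/4}.
\]
Writing $\zeta_k-\bar\mu=(\zeta_k-\bar\zeta)+(\bar\zeta-\bar\lambda)+(\bar\lambda-\bar\mu)$, we also get $\|\zeta_k-\bar\mu\|^2\leq\gamma(1+\bar h)\ell^{3/2}$. Apply \eqref{eq:wc} with $\eta=\bar\mu$ to the $q^2$ steps starting at $k$. The result is
\[
s_q\leq(1+\bar h)(1+\beta_q),\qquad\beta_q=\gamma q^{-1/4}+V_nq^{-2}.
\]
With $\vartheta=\ell/(q+1)^2\leq2/q$, the weighted inequality of arithmetic and geometric means gives
\[
s_{q+1}=(1-\vartheta)s_q+\vartheta(1+\bar h)\geq s_q(1+\beta_q)^{-\vartheta}\geq s_q\exp(-2\beta_q/q).
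\]
Multiplying these inequalities from $q$ to $Q-1$ proves \eqref{eq:win}.
\end{proof}

\begin{proposition}\label{prop:sync}
Let $\partial f$ be uniformly monotone, $c>0$ and $z^{(0)}\in\bar\G$. Synchronous GPDMM satisfies the following.
\begin{enumerate}
\item[(i)] If the least violation is attained, the generalised solution $x^*$ is unique and $\|x^{(k)}-x^*\|\to0$. In particular, $x^{(k)}$ converges to the solution of \eqref{eq:primal} whenever the problem is feasible.
\item[(ii)] In all cases $\nu(x^{(k)})\to\nu^*$. If the least violation is not attained, then $f(x^{(k)})\to+\infty$, and if moreover $\dom f$ is closed, then $\|x^{(k)}\|\to\infty$.
\end{enumerate}
\end{proposition}
\begin{proof}
Lemma~\ref{lem:two}, applied to consecutive iterates and summed, gives $\sum_k\phi(\|x^{(k+1)}-x^{(k)}\|)<\infty$. Together with the nonexpansiveness of $T$, this shows
\begin{equation}
x^{(k+1)}-x^{(k)}\to0,\qquad\|z^{(k+\ell)}-z^{(k)}\|\leq\|z^{(\ell)}-z^{(0)}\|.\label{eq:reg}
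\end{equation}

(i) Take any minimiser $x^*$ and the anchor of Lemma~\ref{lem:gap}. Remove the drift by setting
\[
\zeta_k=z^{(k)}+Bx^*-2k\delta,\qquad\lambda_k=\lambda(z^{(k)})-2k\delta,\qquad\mu_k=\mu(z^{(k)})-(2k+1)\delta,
\]
and let $h_k=h(z^{(k)})$ and $V_k=0$. Then $\zeta_k-\lambda_k=u(z^{(k)})$, so \eqref{eq:wa} holds. Lemma~\ref{lem:anchor}, with $\eta+2k\delta$ in place of $\eta$, reads
\[
\|\zeta_{k+1}-\eta\|^2\leq\|\zeta_k-\eta\|^2-4h_k+4(\Phi_k+\Psi_k)(\eta).
\]
Since $\Phi_k+\Psi_k$ is nonincreasing in $k$, summation gives \eqref{eq:wc}. For a fixed $\eta\in\dom\Psi$ it also gives $\|\zeta_\ell-\zeta_0\|\leq\gamma\sqrt\ell$.

Every $\rho\in\cR$ satisfies $\|\rho-\delta\|^2\leq\|\rho\|^2-\|\delta\|^2$, and $(z^{(k+\ell)}-z^{(k)})/(2\ell)\in\cR$ by convexity. Using \eqref{eq:reg},
\[
\|\zeta_{k+\ell}-\zeta_k\|^2\leq\|z^{(\ell)}-z^{(0)}\|^2-\|2\ell\delta\|^2\leq\big(\|2\ell\delta\|+\gamma\sqrt\ell\big)^2-\|2\ell\delta\|^2\leq\gamma\ell^{3/2}.
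\]
As $\zeta_{k+1}-\zeta_k=-2(\lambda_k-\mu_k)$, this is \eqref{eq:wb}.

Lemma~\ref{lem:win} now shows, for each fixed $q$, that
\[
\limsup_{n\to\infty}\;\min_{n-q^2\leq i<n}h_i\leq\gamma q^{-1/4}.
\]
By \eqref{eq:reg}, the iterates $x^{(i)}$ in this window differ from $x^{(n)}$ by $o(1)$. Lemma~\ref{lem:gap}(iii) therefore gives $\limsup_n\|x^{(n)}-x^*\|\leq\epsilon+\gamma\sqrt{L_\epsilon}\,q^{-1/8}$. Let $q\to\infty$ and then $\epsilon\to0$. Since $x^*$ was an arbitrary minimiser, it is unique.

(ii) Take any anchor and apply Lemma~\ref{lem:anchor} with $\eta=-\delta$, noting that $\Psi(0)=0$. The numbers $t_k=\|z^{(k)}+B\hat x+\delta\|$ satisfy $t_{k+1}\leq2\|\delta\|+(t_k^2+4\Phi(-\delta))^{1/2}$. By induction, $t_\ell\leq2\ell\|\delta\|+(t_0^2+4\ell\Phi(-\delta))^{1/2}$. Since $\delta\in\cR$ is arbitrary, \eqref{eq:viol} gives
\[
\limsup_{\ell\to\infty}\|z^{(\ell)}-z^{(0)}\|/(2\ell)\leq c\,\nu^*/\sqrt2.
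\]
For fixed $\ell$, the vector $(z^{(k+\ell)}-z^{(k)})/(2\ell)$ is the average of $Bx^{(i)}-\kappa(z^{(i)})$ over $k\leq i<k+\ell$, where $\kappa(z^{(i)})\in M^\circ$. Hence \eqref{eq:reg} yields $\limsup_k\dist(Bx^{(k)},M^\circ)\leq\|z^{(\ell)}-z^{(0)}\|/(2\ell)$. As $x^{(k)}\in\dom f$, we conclude that $\nu(x^{(k)})\to\nu^*$.

The function $\nu$ is weakly lower semicontinuous. If the least violation is not attained, no subsequence of $(x^{(k)})$ can therefore converge weakly to a point of $\dom f$. Both remaining claims follow, because sublevel sets of $f$ are weakly compact, as are the intersections of closed balls with a closed $\dom f$.
\end{proof}

\section{Stochastic coordinate descent}\label{sec:stoch}

We use the update model of \cite{heu:24}. The vectors $\chi^{(k)}\in\{0,1\}^{\bar\E}$ are independent copies of a random vector $\chi$ with $p_e=\Pr(\chi_e=1)>0$ for every $e\in\bar\E$. The entries of $\chi$ may be dependent. Starting from a deterministic $z^{(0)}$,
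\begin{equation}
Z^{(k+1)}=T_{\chi^{(k)}}Z^{(k)},\qquad(T_\chi z)_e=(1-\chi_e)z_e+\chi_e(Tz)_e,\qquad X^{(k)}=x(Z^{(k)}).\label{eq:stoch}
\end{equation}
Each $Z^{(k)}$ takes finitely many values. Let $(\Pi z)_e=p_ez_e$ and $\|z\|_\cP^2=\ip z{\Pi^{-1}z}$. A blockwise computation gives, for fixed $z,z',\xi$,
\begin{align}
\Ex\|T_\chi z-\xi\|_\cP^2&=\|z-\xi\|_\cP^2+\|Tz-\xi\|^2-\|z-\xi\|^2,\label{eq:centre}\\
\Ex\|T_\chi z-T_\chi z'\|_\cP^2&=\|z-z'\|_\cP^2-4D(z,z').\label{eq:couple}
\end{align}
Except in Remark~\ref{rem:inf}, the problem is now feasible, and we use the anchor $(x^*,Bx^*)$. Thus $\delta=0$ and $r=u+v$. Lemma~\ref{lem:anchor} and \eqref{eq:centre} give
\begin{equation}
\Ex\|T_\chi z+Bx^*-\eta\|_\cP^2\leq\|z+Bx^*-\eta\|_\cP^2-4h(z)+4(\Phi+\Psi)(\eta).\label{eq:sanchor}
\end{equation}

\subsection{Strongly convex costs}
We shall compare $Z^{(k)}$ with the orbit of the mean update $z\mapsto\Ex T_\chi z=z-2\Pi r(z)$. The essential estimate for this orbit is (iii) below, where the triangle inequality alone would give $\ell^2$ in place of $\ell$.

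\begin{lemma}\label{lem:path}
Let $\partial f$ be $m$-strongly monotone and $p_e\leq\frac12$ for all $e$. Let $w_0=z^{(0)}$, $r_k=r(w_k)$, $w_{k+1}=w_k-2\Pi r_k$ and $a_k=2\ip{r_k}{\Pi r_k}$. Then, for all $n\geq0$ and $\ell\geq1$:
\begin{enumerate}
\item[(i)] $(a_k)$ is nonincreasing and summable, and $x(w_k)\to x^*$;
\item[(ii)] $\sum_{k\geq n}D(w_k,w_{k+\ell})\leq\ell^2a_n$;
\item[(iii)] $\sum_{k\geq n}\|r_{k+\ell}-r_k\|^2\leq\gamma\ell a_n$.
\end{enumerate}
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:two} and $p_e\leq\frac12$,
\[
\|\Delta z-2\Pi\Delta r\|_\cP^2\leq\|\Delta z\|_\cP^2-2\|\Delta r\|^2-4D(z,z').
\]
Apply this to $w_k,w_{k+1}$ and note that $\|w_{k+1}-w_k\|_\cP^2=2a_k$. With $u_k=u(w_k)$ and $D\geq cm\|\Delta x\|^2$, we obtain
\begin{equation}
\|r_{k+1}-r_k\|^2+2D(w_k,w_{k+1})\leq a_k-a_{k+1},\qquad\|u_{k+1}-u_k\|^2\leq\gamma(a_k-a_{k+1}).\label{eq:adec}
\end{equation}
Applying it to $w_k,w_{k+\ell}$ and summing over $k\geq n$ proves (ii), since $\|w_{n+\ell}-w_n\|_\cP^2\leq2\ell^2a_n$.

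Next consider the Douglas-Rachford envelope $W(z)=h(z)-\ip ur+\frac12\|r\|^2$. We claim that any two points satisfy
\begin{equation}
0\leq\Delta W-\ip{r(z)}{\Delta z}+\ip{r(z)+r(z')}{\Delta u}\leq\tfrac12\|\Delta r\|^2+D(z,z').\label{eq:env}
\end{equation}
Let a tilde denote the mean of the values at $z$ and $z'$. The subgradient inequalities at both points show that $\Delta h$ differs by at most $D/2$ from
$\ip{\tilde u}{\Delta\lambda}+\ip{\tilde v}{\Delta\mu}=\ip{\tilde r}{\Delta\mu}+\ip{\tilde u}{\Delta r}$.
Hence $\Delta W$ differs by at most $D/2$ from $\ip{\tilde r}{\Delta\mu-\Delta u+\Delta r}=\ip{\tilde r}{\Delta z-2\Delta u}$. By Lemma~\ref{lem:two}, $\ip{\tilde r}{\Delta z}=\ip{r(z)}{\Delta z}+\frac12(\|\Delta r\|^2+D)$, and \eqref{eq:env} follows.

The upper bound in \eqref{eq:env} and \eqref{eq:adec} give
\begin{equation}
W(w_{k+1})-W(w_k)\leq-a_k+\tfrac12(a_k-a_{k+1})-\ip{r_k+r_{k+1}}{u_{k+1}-u_k}.\label{eq:step}
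\end{equation}
By Young's inequality and \eqref{eq:adec}, the right-hand side is at most $-\frac12a_k+\gamma(a_k-a_{k+1})$. Lemma~\ref{lem:gap}(iii) with $\epsilon=0$ gives $\|u_k\|^2\leq\gamma h(w_k)$, so $W(w_k)\geq\frac12h(w_k)-\gamma a_0$. It follows that $\sum_ka_k<\infty$, that $W(w_k)$ converges, and that $h(w_k)$ and $u_k$ are bounded. Since $r_k\to0$, the sequence $h(w_k)$ converges as well. By Jensen's inequality, \eqref{eq:sanchor} with $z=w_k$ bounds $\|w_{k+1}+Bx^*-\eta\|^2_\cP$. Summing and using Lemma~\ref{lem:gap}(i), the running averages of $h(w_k)$ tend to zero. Thus $h(w_k)\to0$, which proves (i).

For (iii), put $k'=k+\ell$. Sum \eqref{eq:step} over the indices $k\leq i<k'$ and compare with the lower bound in \eqref{eq:env} for the pair $w_k,w_{k'}$. With all sums over this range,
\[
\sum_i\big(a_i-2\ip{r_k}{\Pi r_i}\big)\leq\tfrac12(a_k-a_{k'})+\sum_i\ip{r_k-r_i+r_{k'}-r_{i+1}}{u_{i+1}-u_i}.
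\]
The last sum is at most $\big(\sum_i\|r_{i+1}-r_i\|\big)\big(\sum_i\|u_{i+1}-u_i\|\big)\leq\gamma\ell(a_k-a_{k'})$, by Cauchy-Schwarz and \eqref{eq:adec}. Since
$2\ip{r_i-r_k}{\Pi(r_i-r_k)}=(a_k-a_i)+2(a_i-2\ip{r_k}{\Pi r_i})$, we get
\[
\sum_{i=k}^{k+\ell-1}\|r_i-r_k\|^2\leq\gamma\ell(a_k-a_{k+\ell}).
\]
Using this bound for $2\ell$ steps from $k$ and for $\ell$ steps from $k+\ell$,
\[
\|r_{k+\ell}-r_k\|^2\leq\frac2\ell\sum_{i=k+\ell}^{k+2\ell-1}\big(\|r_i-r_k\|^2+\|r_i-r_{k+\ell}\|^2\big)\leq\gamma(a_k-a_{k+2\ell}).
\]
Summation over $k\geq n$ proves (iii).
\end{proof}

\begin{proposition}\label{prop:as}
Let \eqref{eq:primal} be feasible, with solution $x^*$, and let $\partial f$ be $m$-strongly monotone. For every $c>0$, every $z^{(0)}\in\bar\G$ and every update law with all $p_e>0$, the iteration \eqref{eq:stoch} satisfies $\|X^{(k)}-x^*\|\to0$ almost surely and $\Ex\|X^{(k)}-x^*\|^2\to0$.
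\end{proposition}
\begin{proof}
By dominated convergence it suffices to prove almost sure convergence and $\Ex\sup_k\|X^{(k)}-x^*\|^2<\infty$. Multiplying each $\chi^{(k)}$ by an independent fair bit only inserts idle iterations, which affects neither property. We may thus assume $p_e\leq\frac12$ and use Lemma~\ref{lem:path}. Its part (i) implies $a_n\leq\gamma/(n+1)$.

For $8^j\leq k<8^{j+1}$ let $\ell=2^j$, and let $\bar w_k,\bar r_k,\bar x_k$ be the averages of $w_i,r_i,x(w_i)$ over $I_k=\{k,\dots,k+\ell-1\}$. Then $\bar x_k\to x^*$. Define
\[
\xi_{k+1}=\bar w_k-2\bar r_k,\qquad\xi_k'=(I-\Pi)\xi_{k+1}+\Pi\bar w_k,\qquad\sigma_k=\frac2{\ell^2}\sum_{i,i'\in I_k}D(w_i,w_{i'}).
\]
The point $\xi_{k+1}$ is the average of $Tw_i$ over $I_k$. By Lemma~\ref{lem:two}, $\sigma_k$ is the empirical variance of the $w_i$ minus that of the $Tw_i$. Averaging the inequality $\|Tz-Tw_i\|^2\leq\|z-w_i\|^2-4cm\|x(z)-x(w_i)\|^2$ over $I_k$ therefore gives
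\[
\|Tz-\xi_{k+1}\|^2\leq\|z-\bar w_k\|^2+\sigma_k-4cm\|x(z)-\bar x_k\|^2 .
\]
Insert this in \eqref{eq:centre} with $\xi=\xi_{k+1}$, and use in each block the identity
$(1-p)\|a\|^2+p\|a'\|^2=\|(1-p)a+pa'\|^2+p(1-p)\|a-a'\|^2$. We obtain, for every $z$,
\begin{equation}
\Ex\|T_\chi z-\xi_{k+1}\|_\cP^2\leq\|z-\xi'_k\|_\cP^2+4\|\bar r_k\|^2+\sigma_k-4cm\|x(z)-\bar x_k\|^2.\label{eq:track}
\end{equation}

We show that $\|\bar r_k\|^2$, $\sigma_k$ and $\tau_k=\|\xi_k'-\xi_k\|_\cP$ are summable over $k\geq2$. The first is at most $\gamma a_k$. For the other two, fix $n=8^j$ and $\ell=2^j$ with $j\geq1$. Lemma~\ref{lem:path}(ii) gives
\[
\sum_{n\leq k<8n}\sigma_k\leq2\ell^2a_n\leq\gamma2^{-j}.
\]
For $n<k<8n$ the windows $I_{k-1}$ and $I_k$ have equal length, so $\bar w_k=\bar w_{k-1}-2\Pi\bar r_{k-1}$ and
\[
\xi_k'-\xi_k=-2(I-\Pi)(\bar r_k-\bar r_{k-1})=-\tfrac2\ell(I-\Pi)(r_{k-1+\ell}-r_{k-1}).
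\]
Cauchy-Schwarz and Lemma~\ref{lem:path}(iii) give
\[
\sum_{n<k<8n}\tau_k\leq\gamma\ell^{-1}\sqrt n\sqrt{\ell a_n}\leq\gamma2^{-j/2}.
\]
For $k=n$, both $\xi_n$ and $\xi_n'$ lie within $\gamma\ell\sqrt{a_{n-1}}$ of $w_{n-1}$, so $\tau_n\leq\gamma2^{-j/2}$. Summing over $j$ proves summability.

Let $Y_k=\Ex\|Z^{(k)}-\xi_k\|_\cP^2$. Since $(t+\tau)^2\leq(1+\tau)t^2+\tau+\tau^2$ for $t,\tau\geq0$, \eqref{eq:track} implies
\[
Y_{k+1}+4cm\,\Ex\|X^{(k)}-\bar x_k\|^2\leq(1+\tau_k)Y_k+\tau_k+\tau_k^2+4\|\bar r_k\|^2+\sigma_k .
\]
Hence $(Y_k)$ is bounded, and summation gives $\Ex\sum_{k\geq2}\|X^{(k)}-\bar x_k\|^2<\infty$. As $\bar x_k\to x^*$, both required properties follow.
\end{proof}

\begin{remark}\label{rem:inf}
In contrast to Proposition~\ref{prop:sync}, feasibility cannot be dropped here. Let node $0$ have cost $x^2/2$ on $\R$, and impose $x=b_j$ through dummy nodes $j=1,2$, with $b_1=1$ and $b_2=-1$. Update one uniformly chosen block per iteration. Then $x=-(z_{0|1}+z_{0|2})/(1+2c)$, and updating $z_{j|0}$ and then $z_{0|j}$ changes $x$ by $-2c(x-b_j)/(1+2c)$. Almost surely this happens infinitely often for each $j$, so a limit of $X^{(k)}$ would equal both $1$ and $-1$.
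\end{remark}

\subsection{Uniformly monotone subdifferentials}
Without strong convexity the second inequality in \eqref{eq:adec} is lost, and we return to Lemma~\ref{lem:win}.

\begin{proposition}\label{prop:ms}
Let \eqref{eq:primal} be feasible, with solution $x^*$, and let $\partial f$ be uniformly monotone. Then the iteration \eqref{eq:stoch} satisfies $n^{-1}\sum_{k<n}\Ex\|X^{(k)}-x^*\|^2\to0$. If $\Pr(\chi=0)>0$, for instance if the $\chi_e$ are independent with $0<p_e<1$, then $\Ex\|X^{(k)}-x^*\|^2\to0$.
\end{proposition}
\begin{proof}
Let $h_k=\Ex h(Z^{(k)})$. By Lemma~\ref{lem:gap}(iii), $\Ex\|X^{(k)}-x^*\|^2\leq2\epsilon^2+4L_\epsilon h_k/c$, so it suffices to prove both claims for $h_k$. Summing \eqref{eq:sanchor} and using Lemma~\ref{lem:gap}(i) gives the first claim and $\Ex\|Z^{(\ell)}-z^{(0)}\|_\cP^2=o(\ell)$. Start two chains at $Z^{(\ell)}$ and $z^{(0)}$, and drive them by the same $k$ fresh update vectors. Then \eqref{eq:couple} gives
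\begin{equation}
\sup_k\|\Ex Z^{(k+\ell)}-\Ex Z^{(k)}\|^2=o(\ell)\qquad(\ell\to\infty),\label{eq:mean}
\end{equation}
the supremum being finite for each $\ell$.

Put $\zeta_k=\Ex Z^{(k)}+Bx^*$, $\lambda_k=\Ex\lambda(Z^{(k)})$ and $\mu_k=\Ex\mu(Z^{(k)})$. Jensen's inequality gives \eqref{eq:wa}. Since $\zeta_{k+1}-\zeta_k=-2\Pi(\lambda_k-\mu_k)$, \eqref{eq:mean} gives \eqref{eq:wb}. Writing $\Var U=\Ex\|U-\Ex U\|^2$, we have
\[
\Var Z_e^{(k+1)}=(1-p_e)\Var Z_e^{(k)}+p_e\Var(TZ^{(k)})_e+4p_e(1-p_e)\|(\lambda_k-\mu_k)_e\|^2 .
\]
A nonexpansive map does not increase the variance, as one sees from two independent copies. Dividing by $p_e$ and summing over $e$ and over time gives
\[
\Ex\|Z^{(k)}-\Ex Z^{(k)}\|_\cP^2\leq V_k:=\gamma\sum_{i<k}\|\zeta_{i+1}-\zeta_i\|^2 .
\]
With this choice of $V_k$, summing \eqref{eq:sanchor} proves \eqref{eq:wc}.

Now suppose $\theta=\Pr(\chi\neq0)<1$. Then $Z^{(k)}$ has the law of $\hat Z^{(N_k)}$, where the chain $\hat Z$ uses the law of $\chi$ conditioned on $\chi\neq0$, and $N_k$ is an independent binomial variable with parameters $k,\theta$. The weights $\pi_k(j)=\Pr(N_k=j)$ satisfy
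\begin{equation}
\pi_{k-1}(j)=\pi_k(j)\Big(1-\frac{j-k\theta}{k(1-\theta)}\Big).\label{eq:bin}
\end{equation}
With $\hat\zeta_j=\Ex\hat Z^{(j)}$, it follows that
\[
\zeta_k-\zeta_{k-1}=\Ex\Big[\big(\hat\zeta_{N_k}-\hat\zeta_{\lfloor k\theta\rfloor}\big)\frac{N_k-k\theta}{k(1-\theta)}\Big].
\]
By \eqref{eq:mean} for $\hat Z$, the first factor has second moment $o(\sqrt k)$. The second has second moment $O(1/k)$. Hence $\|\zeta_k-\zeta_{k-1}\|^2=o(k^{-1/2})$ and $V_n=o(\sqrt n)$. Lemma~\ref{lem:win}, with end point $n+\lfloor\sqrt n\rfloor+1$ and $q=2\lceil n^{1/4}\rceil$, yields
\begin{equation}
n^{-1/2}\sum_{|k-n|\leq\sqrt n}h_k\to0.\label{eq:loc}
\end{equation}
Let $n$ be large and $|k-n|\leq\sqrt n$. The bracket in \eqref{eq:bin} is at most $1+\gamma/\sqrt n$ if $j\geq n\theta$, and at least $1-\gamma/\sqrt n$ if $j<n\theta$. Thus $\pi_n(j)\leq\gamma\pi_k(j)$ for all $k\in[n,n+\sqrt n]$ in the first case, and for all $k\in[n-\sqrt n,n]$ in the second. Since $h_k=\sum_j\pi_k(j)\,\Ex h(\hat Z^{(j)})$ and $h\geq0$, we conclude that $h_n$ is at most $\gamma$ times the expression in \eqref{eq:loc}.
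\end{proof}

\section{Applications}\label{sec:app}

\subsection{Semidefinite consensus without Slater's condition}
Consider the following problem in symmetric matrices, of the type treated in \cite[Example 2]{heu:24}:
\[
\begin{array}{ll}\text{minimise}&\sum_{i\in\V}\frac12\|X_i-Q_i\|_{\rm F}^2\\[1mm]
\text{subject to}&(\forall i\in\V)\;\;X_i\succeq0,\;X_i\in S_i,\qquad(\forall\{i,j\}\in\E)\;\;X_i=X_j.\end{array}
\]
The graph is connected, and the affine sets $S_i$ are included in $f_i$. The cost is strongly convex, so Propositions~\ref{prop:sync} and~\ref{prop:as} apply as soon as the sets $S_i$ contain a common positive semidefinite matrix.

Such problems need not have a fixed point. Take $Q_i=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ for all $i$, and let the only affine constraint be $(X_1)_{11}=0$. The feasible matrices are ${\rm diag}(0,s)$ with $s\geq0$, and the solution is $0$. At a fixed point we would have $x=0$ by Proposition~\ref{prop:sync}, $\lambda=\mu\in M$, and $-C^*\mu\in\partial f(0)$. Sum the last relation over the nodes. The consensus multipliers cancel, and the negative semidefinite multipliers of the constraints $X_i\succeq0$ must add up to
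\[
\begin{pmatrix}t&|\V|\\|\V|&0\end{pmatrix}\quad\text{for some }t\in\R.
\]
This matrix is indefinite. Hence $\fix T=\emptyset$ and the results of \cite{heu:24} do not apply, although GPDMM converges with both synchronous and stochastic updates.

\subsection{Peaceman-Rachford splitting for two functions}
The proof of Proposition~\ref{prop:sync}(i) does not use the conic form of $g$. It therefore covers the classical iteration built from $R_f=2\prox_f-I$ and $R_g=2\prox_g-I$.

\begin{corollary}\label{cor:two}
Let $f,g\in\Gamma_0(\H)$ with $\partial f$ uniformly monotone, and suppose that $\dom f-\dom g$ has an element $\delta$ of least norm. For every $s\in\H$, the sequence $\prox_f(R_gR_f)^ks$ converges in norm to the unique minimiser of $f+g(\cdot-\delta)$. In particular, it converges to the minimiser of $f+g$ whenever $\dom f\cap\dom g\neq\emptyset$.
\end{corollary}
\begin{proof}
Take $\bar\G=\H$, $C=I$, $d=0$ and $c=1$ in \eqref{eq:alg}. Then $x(z)=\prox_f(-z)$, $y=R_f(-z)$ and $Tz=-R_gR_f(-z)$. Start from $z^{(0)}=-s$. The proof of Proposition~\ref{prop:sync}(i) shows convergence to the minimiser in Lemma~\ref{lem:gap}.
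\end{proof}

For $\delta=0$, the result of \cite{bur:22} requires a zero of $\partial f+\partial g$, whereas Corollary~\ref{cor:two} requires only that $f+g$ be proper. In the special case where both functions equal $\frac12\|\cdot-a\|^2$ plus a convex term, the iteration is a rescaled form of Dykstra's algorithm, for which convergence on feasible problems is known \cite{boy:86,bau:08}.

\section{Conclusions}\label{sec:con}

We have shown that GPDMM does not need a Lagrange multiplier. With synchronous updates, uniform monotonicity alone determines the outcome: the primal iterates converge to the generalised solution if there is one, and their cost diverges otherwise. With stochastic updates, feasibility gives almost sure convergence for strongly convex costs. Under uniform monotonicity it gives mean-square convergence when idle iterations have positive probability. Almost sure convergence with neither strong convexity nor a multiplier remains open.

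\end{document}
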